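\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}

\begin{document}
\begin{frontmatter}
\title{Primal-Dual Algorithms with Arbitrary Convex Combinations for General Convex-Concave Saddle-Point Problems:\\ An Exact Criterion and a Last-Iterate Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Liu and Li analyzed a primal-dual algorithm, NPDAL-n, whose two proximal centers are convex combinations of past iterates. For convex-concave problems with locally Lipschitz gradients, they proved global convergence and an $\mathcal O(1/N)$ ergodic rate when the combination parameters lie in a restricted region. We determine exactly which combinations work. With a safeguard that acts finitely often, both conclusions hold for any two aperiodic, exponentially decaying sequences of weights, unless both sequences put all their mass on the latest iterate. Neither exception can be removed. This follows from a criterion for constant-step schemes that may also use delayed or extrapolated gradients: a quantity measuring the memory of the two combinations must exceed the total delay. The criterion also shows that Alex-GDA with small steps converges on convex-concave problems, as conjectured by Lee, Cho and Yun. For schemes without extrapolation and with small constant steps, we further prove an $o(1/\sqrt N)$ rate for the KKT residual of the last iterate.
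\end{abstract}
\begin{keyword}
primal-dual algorithm \sep convex combination \sep linesearch \sep global convergence \sep last-iterate rate
\end{keyword}
\end{frontmatter}
\noindent\textbf{MSC Classification:} 49M29, 65K10, 90C25, 90C47

\section{Introduction}
We study the saddle-point problem
\begin{equation}\label{p}
\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\ \cL(x,y):=g(x)+\Phi(x,y)-f^*(y).
\end{equation}
Here $\mathbb X,\mathbb Y$ are Euclidean spaces, $g$ and $f^*$ are proper closed convex functions, and $\Phi$ is differentiable and convex-concave, but not necessarily bilinear. Matrix games and Lagrangians of convex programs are standard examples.

The algorithm NPDAL-n of Liu, Liu and Li \cite{LLL} takes alternating proximal gradient steps from the centers
\begin{equation}\label{npdal}
\begin{aligned}
x_n^{md}&=ax_{n-1}+(1-a)z_n, & z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\\
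y_n^{md}&=by_{n-1}+(1-b)\bar z_n, & \bar z_n&=(1-b)y_{n-1}+b\bar z_{n-1},
\end{aligned}
\end{equation}
with step sizes found by linesearch. Theorems 1 and 2 of \cite{LLL} give convergence of the iterates and an $\mathcal O(1/N)$ ergodic rate. They require $\psi<1+\sqrt3$ and a further inequality that forces $a<2/3$. We remove these restrictions, as well as the particular form of \eqref{npdal}.

\subsection{Notation}
We write $w=(x,y)$ and $\Delta w_n=w_n-w_{n-1}$. Iterates are extended by $w_n=w_0$ for $n<0$.

A \emph{filter} is a real sequence $H=(H_j)_{j\ge0}$ that decays exponentially and has sum one. It acts by $(Hx)_n=\sum_jH_jx_{n-j}$, and it is \emph{strict} if $H_0=0$. Its mean is $m(H)=\sum_jjH_j$ and its tails are $t_j(H)=\sum_{i>j}H_i$. Means add under composition, and
\begin{equation}\label{tail}
x_n-(Hx)_n=\sum_{j\ge0}t_j(H)\Delta x_{n-j},\qquad \sum_{j\ge0}t_j(H)=m(H).
\end{equation}
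An \emph{averaging rule} is a strict filter $A$ with nonnegative weights. It is \emph{aperiodic} if $\gcd\{j:A_j>0\}=1$, and \emph{trivial} if $A_1=1$. Its \emph{memory} is
\[
\ell(A)=\frac{\sum_jj^2A_j}{2\sum_jjA_j}.
\]
Thus $\ell(A)\ge1/2$, with equality exactly when $A$ is trivial.

\subsection{Related Work}
With two trivial rules one obtains the Arrow--Hurwicz method \cite{AH}. Its iterates can fail to converge for bilinear $\Phi$ \cite{BGP}, although its averages have an $\mathcal O(1/N)$ gap in matrix games \cite{Nan}. Malitsky \cite{Mal} used a geometric averaging rule, with $\psi\le(1+\sqrt5)/2$, in the golden ratio algorithm (GRAAL). Chang and Yang \cite{CY} combined this rule with alternating updates. Chang, Yang and Zhang \cite{CYZ} treated \eqref{p} with linesearch for $\psi<1+\sqrt3$, and \cite{LLL} added the parameters $a$ and $b$. See \cite{LLC} for a variant with extrapolation. Recently, Soe, Tam and Vetrivel \cite{STV} showed that $1<\psi<3$ is the exact range for GRAAL, which updates both variables simultaneously. General combinations of past iterates were studied for quasi-nonexpansive maps in \cite{CG}, but the gradient step for \eqref{p} is not such a map.

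Other modifications of the Arrow--Hurwicz method have been analyzed separately. Negative momentum, which is a two-term averaging rule, was studied for bilinear games in \cite{Gidel} and for smooth convex-concave problems in \cite{SWA}. Chambolle and Pock \cite{CP} extrapolate an iterate; for bilinear coupling any small positive extrapolation parameter suffices \cite{Upa}. Hamedani and Aybat \cite{HA} extrapolate a gradient. Lee, Cho and Yun \cite{LCY} extrapolate both iterates, with parameters $\gamma$ and $\delta$. They showed that their method, Alex-GDA, converges on bilinear problems for suitable steps exactly when $\gamma+\delta>2$. They conjectured that its iterates also converge on smooth convex-concave problems \cite[Conjecture 8.2]{LCY}.

Last-iterate residual bounds of order $1/\sqrt N$ are known for the extragradient and optimistic methods \cite{COZ,GTG}. We know of no such bound for the methods of \cite{Mal,CYZ,LLL} with proximal terms and nonbilinear coupling. Methods with time-dependent momentum attain a faster residual rate \cite{SNB} and lie outside the class considered here.

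\subsection{Motivation and Contributions}
The purpose of \eqref{npdal} in \cite{LLL} is to allow a large weight on the latest iterate, which experiments favor. Their conditions nevertheless keep the weight $1-(1-a)/\psi$ of $x_{n-1}$ below $0.88$. We ask which restrictions are actually needed, and obtain four results.
\begin{enumerate}
\item Global convergence and the $\mathcal O(1/N)$ rate hold, under the assumptions of \cite{LLL} on the problem, for every pair of aperiodic averaging rules that are not both trivial (Theorem~\ref{thm:ls}). In \eqref{npdal} this allows every $\psi>1$, $a\in[0,1)$ and $b\in[0,1]$. We keep the linesearch and add a safeguard. No Lipschitz constant has to be known.
\item For constant steps, we prove convergence of a much larger class of schemes whenever an explicit number $\kappa$, memory minus delay, is positive (Theorem~\ref{thm:const}). For Alex-GDA, $\kappa=\gamma+\delta-2$.
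\item For constant-step schemes built from convex combinations and fixed delays, the last iterate has KKT residual $o(1/\sqrt N)$ (Theorem~\ref{thm:last}).
\item The conditions in the first two results are sharp (Theorem~\ref{thm:sharp}).
\end{enumerate}

Several tools are borrowed. The linesearch test and inequality \eqref{onestep} come from \cite{CYZ,LLL}. The safeguard resembles expanding truncations in stochastic approximation \cite{Chen}. Combining convexity inequalities at many lags with Fourier analysis is the idea behind Zames--Falb multipliers \cite{ZF,LRP}. The counterexamples use the classical root analysis of multistep methods \cite{HW}.

\subsection{Organization}
Section~\ref{s2} contains the assumptions and two lemmas. Section~\ref{s3} presents the algorithm and proves convergence and the ergodic rate. Section~\ref{s4} treats the last iterate, Section~\ref{s5} proves sharpness, and Section~\ref{s6} concludes.

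\section{Assumptions and Preliminaries}\label{s2}
The following assumptions are in force throughout. As in \cite{LLL}, we take $X=\dom g$ and $Y=\dom f^*$ unless stated otherwise.

\begin{assumption}\label{a1}
The set $\Omega$ of saddle points of \eqref{p} is nonempty.
\end{assumption}
\begin{assumption}\label{a2}
On $X\times Y$, the function $\Phi$ is differentiable, convex in $x$ and concave in $y$. On each bounded subset, $\nabla_x\Phi$ is Lipschitz in $(x,y)$, and $\nabla_y\Phi$ is Lipschitz in $y$ uniformly in $x$.
\end{assumption}

\begin{remark}\label{red}
We make two reductions. First, a dual step $\beta\tau$ becomes $\tau$ after the substitution $y=\sqrt\beta\,y'$, so we take the step ratio $\beta$ to be one.

Second, gradient components normal to the affine hulls of $X$ and $Y$ do not affect proximal steps. We may therefore work in these hulls, where $X$ and $Y$ have nonempty interior. On a bounded product of convex subsets, integration in $x$ gives a constant $L$ with
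\begin{equation}\label{rect}
|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')|\le L\|x-x'\|\|y-y'\|.
\end{equation}
Letting $y'\to y$ shows that $\nabla_y\Phi(\cdot,y)$ is $L$-Lipschitz for interior $y$, and by continuity for all $y$. Hence the full gradient $\nabla\Phi$ is Lipschitz on bounded sets.
\end{remark}

Fix $w^*\in\Omega$. Let $L(r)$ be the Lipschitz constant of $\nabla\Phi$ on the box
\[
B(r)=\{(x,y)\in X\times Y:\ \|x-x^*\|\le r,\ \|y-y^*\|\le r\}.
\]
We measure accuracy by the restricted gap and the KKT residual,
\begin{align*}
J_U(\hat w)&=\sup\{\cL(\hat x,y)-\cL(x,\hat y):\ (x,y)\in U\cap(\dom g\times\dom f^*)\},\\
\res(w)&=\operatorname{dist}\bigl(0,\ (\partial g(x)+\nabla_x\Phi(w))\times(\partial f^*(y)-\nabla_y\Phi(w))\bigr).
\end{align*}
The gap used in \cite{LLL} is $J_{\{w^*\}}$. If $\res(w_n)\to0$, then every cluster point of $(w_n)$ lies in $\Omega$. Indeed, along a convergent subsequence the gradients are Cauchy, and $\partial g$ and $\partial f^*$ have closed graphs.

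Put $\sigma(\omega)=2-2\cos\omega$. To a finitely supported sequence of vectors $\xi$ we associate the measure $d\Lambda=\|\sum_n\xi_ne^{in\omega}\|^2d\omega/2\pi$ on $[-\pi,\pi]$. Parseval's identity reads
\begin{equation}\label{pars}
\sum_{n\in\mathbb Z}\ip{\xi_n}{\xi_{n+k}}=\int\cos(k\omega)\,d\Lambda.
\end{equation}

\begin{lemma}\label{l:aper}
For an aperiodic averaging rule $A$ there is $c>0$ such that $1-\sum_jA_j\cos(j\omega)\ge c\,\sigma(\omega)$ for all $\omega$. Consequently, every finitely supported $\xi$ satisfies
\[
\sum_{n\in\mathbb Z}\ip{\xi_n-(A\xi)_n}{\xi_n}\ge c\sum_{n\in\mathbb Z}\|\Delta\xi_n\|^2 .
\]
\end{lemma}
\begin{proof}
The quotient $(1-\sum_jA_j\cos j\omega)/\sigma(\omega)$ extends continuously to $\omega=0$, with value $\frac12\sum_jj^2A_j>0$. A zero with $0<|\omega|\le\pi$ would require $j\omega\in2\pi\mathbb Z$ whenever $A_j>0$, contrary to aperiodicity. The second claim follows from \eqref{pars}.
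\end{proof}

\begin{lemma}\label{l:breg}
Let $\phi$ be convex with $\varepsilon$-Lipschitz gradient, $\varepsilon>0$, on a convex set with nonempty interior. Suppose $\phi(x^\circ)=0$ and $\nabla\phi(x^\circ)=0$. For $x,x'$ in the set, $l\ge2$ and $\hat x=x^\circ+(x'-x^\circ)/l$,
\[
\phi(x)\le\frac{2\phi(x')}{l-1}+\varepsilon\|x-\hat x\|^2 .
\]
\end{lemma}
\begin{proof}
The Baillon--Haddad inequality $\|\nabla\phi(u)-\nabla\phi(v)\|^2\le\varepsilon\ip{\nabla\phi(u)-\nabla\phi(v)}{u-v}$ holds for such functions on open convex sets \cite{PV}. By continuity it holds on the whole set. Hence
\[
\varepsilon^{-1}\|\nabla\phi(\hat x)\|^2\le\ip{\nabla\phi(\hat x)}{\hat x-x^\circ}=\frac{\ip{\nabla\phi(\hat x)}{x'-\hat x}}{l-1}\le\frac{\phi(x')}{l-1}.
\]
Smoothness and Young's inequality give $\phi(x)\le\phi(\hat x)+\|\nabla\phi(\hat x)\|^2/(2\varepsilon)+\varepsilon\|x-\hat x\|^2$. Finally, $\phi(\hat x)\le\phi(x')/l$ by convexity.
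\end{proof}

\section{The Proposed Algorithm and Convergence Analysis}\label{s3}
The linesearch uses the following quantities from \cite{CYZ,LLL}:
\[
\theta_n=\nabla_x\Phi(w_n)-\nabla_x\Phi(w_{n-1}),\qquad
\Phi_n^y=\Phi(x_n,y_{n-1})+\ip{\nabla_y\Phi(x_n,y_{n-1})}{\Delta y_n}-\Phi(w_n).
\]

\begin{algorithm}[H]
\caption{Primal-dual algorithm with arbitrary convex combinations and linesearch}\label{alg}
\textbf{Initialization.} Choose averaging rules $A,A'$, numbers $\varphi\ge1$, $\mu\in(0,1)$ and $\nu_1,\nu_2,\tau_{\max},\Gamma>0$, and a bounded set $W\subset\dom g\times\dom f^*$. Take $w_0\in W$, $\tau_0\in(0,\tau_{\max}]$ and $n=1$.

\smallskip
\textbf{Step 1.} Compute $x_n=\Prox_{\tau_{n-1}g}\bigl((Ax)_n-\tau_{n-1}\nabla_x\Phi(w_{n-1})\bigr)$.

\smallskip
\textbf{Step 2 (linesearch).} Compute $y_n=\Prox_{\tau_nf^*}\bigl((A'y)_n+\tau_n\nabla_y\Phi(x_n,y_{n-1})\bigr)$, where $\tau_n=\mu^i\min\{\varphi\tau_{n-1},\tau_{\max}\}$ and $i\ge0$ is the first integer for which
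\begin{equation}\label{test}
\nu_1\tau_n\tau_{n-1}\|\theta_n\|^2+2\tau_n\Phi_n^y\le\nu_2\Bigl(\frac{\tau_{n-1}}{\tau_{\max}}\|\Delta x_n\|^2+\|\Delta y_n\|^2\Bigr)+\varsigma_n .
\end{equation}
The slack $\varsigma_n\ge0$ is arbitrary and may depend on the trial point.

\smallskip
\textbf{Step 3 (safeguard).} If $\|w_n-w_0\|^2+\sum_{k=1}^n\|\Delta w_k\|^2\le\Gamma$, increase $n$ by one and go to Step 1. Otherwise double $\Gamma$, halve $\tau_{\max}$, and start a new run from any $w_0\in W$, with $\tau_0=\tau_{\max}$ and $n=1$.
\end{algorithm}

\begin{remark}
The centers \eqref{npdal}, with $z_0=x_0$ and $\bar z_0=y_0$, correspond to
\[
A_j=a\mathbf 1_{j=1}+(1-a)(\psi-1)\psi^{-j},\qquad A'_j=b\mathbf 1_{j=1}+(1-b)^2b^{j-1}\qquad(j\ge1).
\]
Both rules are aperiodic for all $\psi>1$ and $a,b\in[0,1]$. They are both trivial only if $a=1$ and $b\in\{0,1\}$. For $b>0$, the test of \cite{LLL} is an instance of \eqref{test}, so Algorithm~\ref{alg} reproduces NPDAL-n until the safeguard acts. A new run may start from the current iterate whenever that point lies in $W$.
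\end{remark}

The main difficulty is to show that restarts cease. For this we analyze constant steps, in the more general scheme
\begin{equation}\label{scheme}
\begin{aligned}
u_n&=\nabla_x\Phi\bigl((Px)_n,(Qy)_n\bigr), & x_n&=\Prox_{\tau g}\bigl((Ax)_n-\tau(Gu)_n\bigr),\\
v_n&=\nabla_y\Phi\bigl((P'x)_n,(Q'y)_n\bigr), & y_n&=\Prox_{\tau f^*}\bigl((A'y)_n+\tau(G'v)_n\bigr).
\end{aligned}
\end{equation}
Here $A,A'$ are averaging rules, the other six operators are filters, and $P,Q,Q'$ are strict, so the scheme is explicit. The formulas for $u_n,v_n$ apply for all $n\in\mathbb Z$, and the updates for $n\ge1$. If one of $P,Q,P',Q'$ has a negative weight, we require Assumption~\ref{a2} with $X=\mathbb X$ and $Y=\mathbb Y$. Define the \emph{delay} and the \emph{index} by
\begin{equation}\label{index}
D=m(GQ)+m(G'P'),\qquad \kappa=\ell(A)+\ell(A')-D .
\end{equation}
We call the scheme \emph{admissible} if $A$ and $A'$ are aperiodic and $\kappa>0$. Table~\ref{tab} lists examples.

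\begin{table}[H]
\centering
\caption{Delay and index of some schemes, in their usual parameters.}\label{tab}
\begin{tabular}{lcc}
\toprule
Scheme & $D$ & $\kappa$\\
\midrule
Algorithm~\ref{alg} with constant steps & $1$ & $\ell(A)+\ell(A')-1$\\
GRAAL \cite{Mal} & $2$ & $(3-\psi)/(\psi-1)$\\
Extrapolated primal iterate \cite{CP} & $1-\theta$ & $\theta$\\
Extrapolated dual gradient \cite{HA} & $1-\theta$ & $\theta$\\
Alex-GDA \cite{LCY} & $3-\gamma-\delta$ & $\gamma+\delta-2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Fundamental Properties of the Constant-Step Scheme}
The constants $c,C>0$ and those implied by $O(\cdot)$ depend only on the filters, and may change from line to line. We fix $\lambda\in(0,1)$ such that the absolute weights and tails of the filters, and the convolutions of any two of these sequences, are $O(\lambda^j)$. We write $m=m(A)$ and $m'=m(A')$; both are at least one.

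We normalize the problem without changing the iteration. Multiply $\cL$ by $\tau$, so that the step is one. Translate $w^*$ to the origin, move the linear part of $\Phi$ at the origin into $g$ and $f^*$, and drop constants. Then
\[
\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad g\ge g(0)=0,\qquad f^*\ge f^*(0)=0 .
\]
It will be useful to allow errors $e_n,e_n'$. Thus we suppose that, for $n\ge1$,
\begin{equation}\label{pert}
(Ax)_n-x_n=p_n+(Gu)_n+e_n,\qquad (A'y)_n-y_n=q_n-(G'v)_n+e_n',
\end{equation}
with $p_n\in\partial g(x_n)$ and $q_n\in\partial f^*(y_n)$. Let $r>0$ satisfy $r\ge\|w_0\|+\sum_n(\|e_n\|+\|e_n'\|)$, and put
\[
Z_N=r^2+\max_{n\le N}\|w_n\|^2+\sum_{n=1}^N\|\Delta w_n\|^2 .
\]

\begin{lemma}\label{l:energy}
Let the scheme be admissible. Suppose $\nabla\Phi$ is $\varepsilon$-Lipschitz, $\varepsilon\le1$, on a box that contains $B(r)$ and all iterates and evaluation points of index at most $N$. Put $Z=Z_N$ and $\eta=(\varepsilon+r/\sqrt Z)^{1/2}$. Then, for all $w\in B(r)\cap(\dom g\times\dom f^*)$,
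\begin{equation}\label{energy}
\|w_N-w\|^2+2\sum_{n=1}^N\bigl[\cL(x_n,y)-\cL(x,y_n)\bigr]+\kappa\sum_{n=1}^N\|\Delta w_n\|^2\le C\eta Z .
\end{equation}
\end{lemma}

\begin{proof}
Sums over $n$ run from $1$ to $N$ unless indicated otherwise. Put $S^x=\sum_n\|\Delta x_n\|^2$ and $S^y=\sum_n\|\Delta y_n\|^2$. All points that occur below have norm $O(\sqrt Z)$. At these points $\nabla\Phi=O(\varepsilon\sqrt Z)$ and $\Phi=O(\varepsilon Z)$. Also, $\varepsilon Z$, $r\sqrt Z$ and $r^2$ are at most $\eta^2Z\le2\eta Z$. By \eqref{tail}, each filter $H$ of the scheme satisfies
\begin{equation}\label{near}
\sum_n\|w_n-(Hw)_{n-j}\|^2\le C(1+j)^2Z\qquad(j\ge0).
\end{equation}
Polynomial factors in $j$ are harmless, since they will be summed against exponentially decaying weights. We give the estimates for $x$. Those for $y$ follow by replacing $(x,g,\Phi)$ with $(y,f^*,-\Phi)$.

\emph{Step 1: the increments vary slowly.} Let $\xi_n=\Delta x_n$ for $1\le n\le N$, and $\xi_n=0$ otherwise. Both proximal maps are nonexpansive and fix the origin, so $\|\Delta w_1\|\le Cr$. For $2\le n\le N$, \eqref{pert} gives
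\begin{equation}\label{diff}
\xi_n-(A\xi)_n=-\Delta p_n-(G\Delta u)_n-\Delta e_n .
\end{equation}
We have $\ip{\Delta p_n}{\xi_n}\ge0$ and $\sum_n\|(G\Delta u)_n\|^2\le C\varepsilon^2Z$. Pair \eqref{diff} with $\xi_n$ and apply Lemma~\ref{l:aper} to get
\[
T:=\sum_{n\in\mathbb Z}\|\Delta\xi_n\|^2\le C(r^2+\varepsilon Z+r\sqrt Z)\le C\eta^2Z .
\]
Since $\sum_{n\in\mathbb Z}\|\xi_n-\xi_{n-j}\|^2\le j^2T$, it follows that
\begin{equation}\label{corr}
\sum_n\ip{\xi_{n-i}}{\xi_{n-j}}=S^x+O\bigl((i+j)\eta Z\bigr)\qquad(i,j\ge0).
\end{equation}
Moreover $\|\xi_{N-j}\|\le(j+1)\sqrt T$, because $\xi_{N+1}=0$. Hence \eqref{tail}, \eqref{pert} and \eqref{diff} yield
\begin{equation}\label{pb}
\|p_1\|^2+\|p_N\|^2+\sum_{n=2}^N\|\Delta p_n\|^2\le C\eta^2Z .
\end{equation}

\emph{Step 2: the primal and dual increments balance.} For $n\ge2$, convexity gives
\[
0\le\ip{p_n}{\xi_n}-g(x_n)+g(x_{n-1})\le\ip{\Delta p_n}{\xi_n}.
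\]
Also $0\le g(x_n)\le\ip{p_n}{x_n}$ for $n=1$ and $n=N$. With \eqref{pb}, these inequalities show that $\sum_n\ip{p_n}{\xi_n}=O(\eta Z)$. By \eqref{near}, $\sum_n\|(Gu)_n-\nabla_x\Phi(w_n)\|^2\le C\varepsilon^2Z$. Now pair \eqref{pert} with $\xi_n$ and use \eqref{tail} and \eqref{corr}. Together with the same computation for $y$, this gives
\begin{equation}\label{work}
\sum_n\ip{\nabla_x\Phi(w_n)}{\Delta x_n}=-mS^x+O(\eta Z),\qquad
\sum_n\ip{\nabla_y\Phi(w_n)}{\Delta y_n}=m'S^y+O(\eta Z).
\end{equation}
The two left sides add up to $\Phi(w_N)-\Phi(w_0)+O(\varepsilon Z)=O(\varepsilon Z)$. Therefore
\begin{equation}\label{bal}
mS^x=m'S^y+O(\eta Z).
\end{equation}

\emph{Step 3: the loss caused by delay.} Put $h_n(\cdot)=\Phi(x_n,\cdot)-\Phi(x,\cdot)$ and $s_n=\nabla h_n(y_n)$. For $k\le N$ let
\[
b_k=\Phi(x,(Qy)_k)-\Phi((Px)_k,(Qy)_k)-\ip{u_k}{x-(Px)_k}.
\]
By convexity and smoothness, $0\le b_k\le C\varepsilon Z$. A first-order expansion in each variable gives
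\[
\ip{u_k}{x_n-x}=h_n(y_n)+\ip{s_n}{(Qy)_k-y_n}+b_k+O\bigl(\varepsilon\|x_n-(Px)_k\|^2+\varepsilon\|y_n-(Qy)_k\|^2\bigr).
\]
Take $k=n-j$, multiply by $G_j$, and sum over $j$ and $n$. Using $\sum_nb_{n-j}=\sum_nb_n+O(j\varepsilon Z)$, $\sum_jG_j=1$ and \eqref{near}, we find
\[
\sum_n\ip{(Gu)_n}{x_n-x}\ge\sum_nh_n(y_n)-\sum_jt_j(GQ)\sum_n\ip{s_n}{\Delta y_{n-j}}-C\varepsilon Z .
\]
Since $\|s_n\|\le C\varepsilon\sqrt Z$ and $\|\Delta s_n\|\le2\varepsilon\|\Delta w_n\|$, a shift of the index shows that
\[
\sum_n\ip{s_n}{\Delta y_{n-j}}=\sum_n\ip{s_n}{\Delta y_n}+O(j\varepsilon Z).
\]
Furthermore, $\sum_n\ip{\nabla_y\Phi(x,y_n)}{\Delta y_n}=\Phi(x,y_N)-\Phi(x,y_0)+O(\varepsilon Z)=O(\varepsilon Z)$. So \eqref{work} and \eqref{bal} give $\sum_n\ip{s_n}{\Delta y_n}=mS^x+O(\eta Z)$, and hence
\begin{equation}\label{loss}
\sum_n\ip{(Gu)_n}{x_n-x}\ge\sum_nh_n(y_n)-m(GQ)\,mS^x-C\eta Z .
\end{equation}

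\emph{Step 4: the gain from memory.} We have the identity
\begin{equation}\label{fejer}
2\ip{x_n-(Ax)_n}{x_n-x}=\sum_jA_j\bigl(\|x_n-x\|^2-\|x_{n-j}-x\|^2+\|x_n-x_{n-j}\|^2\bigr).
\end{equation}
Summed over $n$, the first two terms in parentheses give at least $\|x_N-x\|^2-4jr^2$. By \eqref{corr}, the third gives $j^2S^x+O(j^3\eta Z)$. Combine this with \eqref{pert}, \eqref{loss} and $\ip{p_n}{x_n-x}\ge g(x_n)-g(x)$. We obtain the first inequality below, and the second is its analogue for $y$:
\begin{align*}
\|x_N-x\|^2+2\sum_n[\cL(x_n,y_n)-\cL(x,y_n)]+2\bigl(\ell(A)-m(GQ)\bigr)mS^x&\le C\eta Z,\\
\|y_N-y\|^2+2\sum_n[\cL(x_n,y)-\cL(x_n,y_n)]+2\bigl(\ell(A')-m(G'P')\bigr)m'S^y&\le C\eta Z .
\end{align*}
One of the coefficients of $S^x,S^y$ may be negative. By \eqref{bal}, however, these two terms add up to $\kappa(mS^x+m'S^y)+O(\eta Z)$. This proves \eqref{energy}.
\end{proof}

\begin{lemma}\label{l:stab}
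For an admissible scheme there are $c\in(0,1]$, $K_0\ge1$ and $K_1\ge2K_0$ with the following property. If $\nabla\Phi$ is $c$-Lipschitz on $B(K_1r)$, then $Z_N\le K_0^2r^2$ for all $N\ge1$, and all iterates and evaluation points lie in $B(K_1r/2)$.
\end{lemma}
\begin{proof}
Suppose first that Lemma~\ref{l:energy} applies up to index $N$ with $\varepsilon=c$. Use it with $w=0$ at every index up to $N$. The gap terms are then nonnegative, and $\eta Z=(\varepsilon Z^2+rZ^{3/2})^{1/2}$ increases with $Z$. Hence $Z\le C_1\eta Z$ for $Z=Z_N$, with a constant $C_1\ge1$. Choose $c=1/(2C_1^2)$. Then $\eta\ge1/C_1$ forces $r/\sqrt Z\ge c$, that is, $\sqrt{Z_N}\le K_0r$ with $K_0=1/c$.

We verify the hypothesis of Lemma~\ref{l:energy} by induction. Assume $\|w_n\|\le K_0r$ for $n<N$. We estimate in turn $(Px)_N$, $(Qy)_N$, $x_N$, $(P'x)_N$, $(Q'y)_N$ and $y_N$, using nonexpansiveness of the proximal maps and $\|\nabla\Phi(w)\|\le\|w\|$ on $B(K_1r)$. Each has norm at most $C_2K_0r$, provided that $K_1\ge C_2K_0$, where $C_2\ge1$ depends only on the filters. So $K_1=2C_2K_0$ closes the induction.
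\end{proof}

\subsection{Global Convergence and Sublinear Convergence Rate}

\begin{thm}[Constant steps]\label{thm:const}
For every admissible scheme \eqref{scheme} there are $c,C>0$, depending only on its filters, with the following property. Let $r>0$, $\|w_0-w^*\|\le r$ and $\tau L(Cr)\le c$. Then $(w_n)$ stays in $B(Cr)$ and converges to a saddle point. Moreover, for all $N\ge1$,
\begin{equation}\label{main}
\sum_{n\ge1}\bigl(\|\Delta w_n\|^2+\tau^2\res(w_n)^2\bigr)\le Cr^2,\qquad
J_{B(r)}\Bigl(\frac1N\sum_{n=1}^Nw_n\Bigr)\le\frac{Cr^2}{\tau N}.
\end{equation}
\end{thm}
\begin{proof}
Normalize as above and take $e_n=e_n'=0$. Lemma~\ref{l:stab} bounds the iterates and $\sum_n\|\Delta w_n\|^2$. The gap bound follows from \eqref{energy} and Jensen's inequality. By \eqref{pert} and \eqref{tail},
\begin{equation}\label{resb}
\res(w_n)\le C\sum_{j\ge0}\lambda^j\|\Delta w_{n-j}\| .
\end{equation}
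This completes \eqref{main}. In particular, a subsequence $(w_M)$ converges to some $\bar w\in\Omega$.

For such an index $M$, consider the sequence equal to $w_{M+n}$ for $n\ge0$ and to $w_M$ for $n<0$. It differs from the shifted trajectory only in its past. Its evaluation points lie in $B(K_1r/2)$, by the estimate in the proof of Lemma~\ref{l:stab}. It therefore satisfies \eqref{pert} with
\[
\|e_n\|+\|e_n'\|\le C\lambda^n\sum_{k\ge1}\lambda^k\|w_{M-k}-w_M\| .
\]
The last sum tends to zero as $M\to\infty$, because $(w_n)$ is bounded and $\Delta w_n\to0$. We can thus take $\bar w$ as the origin and choose radii $r_M\to0$ for these sequences. For large $M$, the box of radius $K_1r_M$ about $\bar w$ lies in the original box $B(K_1r)$. Lemma~\ref{l:stab} gives $\sup_{n\ge M}\|w_n-\bar w\|\le K_0r_M$, so $w_n\to\bar w$.
\end{proof}

\begin{remark}
By Table~\ref{tab}, Theorem~\ref{thm:const} proves \cite[Conjecture 8.2]{LCY} for all $\gamma+\delta>2$ and small steps, whenever a saddle point exists. For GRAAL it gives the range $\psi<3$ found in \cite{STV}; that paper also covers variational inequalities and has explicit step sizes. The theorem further shows that any fixed delay can be offset by a sufficiently long average in just one variable.
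\end{remark}

\begin{thm}[Global convergence and rate with linesearch]\label{thm:ls}
Let $A$ and $A'$ be aperiodic averaging rules, not both trivial. Then every linesearch in Algorithm~\ref{alg} terminates, and there are only finitely many restarts. The iterates of the last run converge to a saddle point and satisfy $\sum_n\res(w_n)^2<\infty$. For every bounded set $U$ there is $C_U$ such that, for all $N\ge1$,
\[
J_U(\hat w_N)\le\frac{C_U}{N},\qquad \hat w_N=\frac{\sum_{n=1}^N\tau_nw_n}{\sum_{n=1}^N\tau_n}.
\]
\end{thm}
\begin{proof}
Since $y^*=\Prox_{tf^*}(y^*+t\nabla_y\Phi(w^*))$ for all $t>0$, every trial point $y$ in Step 2 satisfies
\begin{equation}\label{trial}
\|y-y^*\|\le\|(A'y)_n-y^*\|+\tau_{\max}\|\nabla_y\Phi(x_n,y_{n-1})-\nabla_y\Phi(w^*)\|.
\end{equation}
Let $L>0$ bound the constants of Assumption~\ref{a2} on a box containing $w_{n-1}$ and the trial points. Then $\|\theta_n\|\le L\|\Delta w_n\|$ and $2\Phi_n^y\le L\|\Delta y_n\|^2$. Hence \eqref{test} holds as soon as
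\begin{equation}\label{accept}
\tau_n(\nu_1\tau_{\max}L^2+L)\le\nu_2,
\end{equation}
and the linesearch terminates.

With constant steps, Steps 1 and 2 form an admissible scheme, since $D=1<\ell(A)+\ell(A')$. Choose $r>\sup_{w\in W}\|w-w^*\|$. After sufficiently many restarts, Theorem~\ref{thm:const} applies with $\tau=\tau_{\max}$ from every point of $W$. After finitely many more, $\tau_n=\tau_{\max}$ satisfies \eqref{accept} for the box $B(Cr)$. By induction, every first trial is then accepted and the run coincides with the constant-step trajectory. The quantity tested in Step 3 is at most a fixed multiple of $r^2$, which $\Gamma$ eventually exceeds. So restarts cease.

Consider the last run, in which the steps need not be constant. By Step 3, its iterates are bounded and $\sum_n\|\Delta w_n\|^2<\infty$. By \eqref{trial} and \eqref{accept}, $\tau_n\ge\underline\tau$ for some $\underline\tau>0$. The optimality conditions of the two proximal steps and \eqref{tail} then give $\sum_n\res(w_n)^2<\infty$.

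Let $w\in\dom g\times\dom f^*$. Apply the subgradient inequality at $x_{n+1}$ with test point $x$, at $x_n$ with test point $x_{n+1}$, and at $y_n$ with test point $y$. Adding these and using the convexity and concavity of $\Phi$ gives
\begin{equation}\label{onestep}
\begin{aligned}
\tau_n[\cL(x_n,y)-\cL(x,y_n)]\le{}&\ip{x_{n+1}-(Ax)_{n+1}}{x-x_{n+1}}+\ip{y_n-(A'y)_n}{y-y_n}+\epsilon_n,\\
\epsilon_n={}&\tfrac{\tau_n}{\tau_{n-1}}\ip{x_n-(Ax)_n}{\Delta x_{n+1}}-\tau_n\ip{\theta_n}{\Delta x_{n+1}}+\tau_n\Phi_n^y .
\end{aligned}
\end{equation}
The numbers $\epsilon_n$ do not depend on $w$, and $\sum_n|\epsilon_n|<\infty$. Define
\[
E_n(w)=\sum_{j\ge0}\bigl(t_j(A)\|x_{n-j}-x\|^2+t_j(A')\|y_{n-1-j}-y\|^2\bigr).
\]
By \eqref{fejer} and \eqref{onestep},
\[
E_{n+1}(w)+2\tau_n[\cL(x_n,y)-\cL(x,y_n)]\le E_n(w)+2|\epsilon_n| .
\]
Summation, Jensen's inequality and $\tau_n\ge\underline\tau$ prove the rate.

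For $w\in\Omega$, the same inequality shows that $E_n(w)$ converges. Any cluster point $\bar w$ lies in $\Omega$. Since the iterates are bounded and $\Delta w_n\to0$, a subsequence of $E_n(\bar w)$ tends to zero. Thus $E_n(\bar w)\to0$ and $w_n\to\bar w$.
\end{proof}

\section{Last-Iterate Rate for Schemes without Extrapolation}\label{s4}
We now consider the special case
\begin{equation}\label{delay}
\begin{aligned}
u_n&=\nabla_x\Phi(x_{n-1},y_{n-d}), & x_n&=\Prox_{\tau g}\bigl((Ax)_n-\tau u_n\bigr),\\
v_n&=\nabla_y\Phi(x_{n-d'},y_{n-1}), & y_n&=\Prox_{\tau f^*}\bigl((A'y)_n+\tau v_n\bigr),
\end{aligned}
\end{equation}
with integers $d\ge1$ and $d'\ge0$, so that $D=d+d'$. NPDAL-n with constant steps has $(d,d')=(1,0)$, and GRAAL has $(d,d')=(1,1)$.

\subsection{A Basic Property of the Increments}
The next lemma says that once the increments are small, they remain small up to a constant factor.

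\begin{lemma}\label{l:vel}
Let \eqref{delay} be admissible, with $\tau=1$. There are $c,C>0$ such that, if $\nabla\Phi$ is $c$-Lipschitz on a box containing the iterates, then
\[
\|\Delta w_N\|^2\le CU_M\quad\text{for }1\le M\le N,\qquad\text{where } U_M=\sum_{j\ge0}\lambda^j\|\Delta w_{M-j}\|^2 .
\]
\end{lemma}
\begin{proof}
Put $V_n=\sum_{j\ge0}\bigl(t_j(A)\|\Delta x_{n-j}\|^2+t_j(A')\|\Delta y_{n-j}\|^2\bigr)$, so that $\|\Delta w_n\|^2\le V_n\le CU_n$.

Suppose the lemma fails. Then there is a sequence of problems, trajectories and indices $M\le N$ whose Lipschitz constants $\varepsilon$ tend to zero, and for which $U_M/V_N\to0$. Replace $N$ by an index in $[M,N]$ where $V_n$ is largest. Dividing the variables by $\sqrt{V_N}$ and the functions by $V_N$ preserves the scheme and $\varepsilon$. We may thus assume
\[
V_N=\max_{M\le n\le N}V_n=1,\qquad U_M\to0 .
\]
All limits below are taken along this sequence of problems, with the integers $i,j,k,l,K$ fixed. The constants $c,C$ do not depend on these integers. Quantities with superscript $y$ are defined like those with superscript $x$, using $(y,f^*,-\Phi,A',d')$ in place of $(x,g,\Phi,A,d)$.

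\emph{Step 1: the last increments are almost equal.} For $M<n\le N$, pair \eqref{diff} with $\Delta x_n$, and do the same for $y$. Identity \eqref{fejer}, applied to the increments, gives
\[
V_n-V_{n-1}+\sum_j\bigl(A_j\|\Delta x_n-\Delta x_{n-j}\|^2+A'_j\|\Delta y_n-\Delta y_{n-j}\|^2\bigr)\le C\varepsilon .
\]
Since $V_M\to0$, we have $N-M\to\infty$. Sum over the last $i+1$ indices and use the maximality of $V_N$. This gives $\Delta x_{N-i}-\Delta x_{N-i-j}\to0$ whenever $A_j>0$. By aperiodicity, every large integer is a sum of such lags $j$. Hence $\Delta x_N$ and $\Delta x_{N-i}$ both differ by $o(1)$ from $\Delta x_{N-k}$, for a suitable large $k$. The same holds for $y$. Using also $V_N=1$, we get
\begin{equation}\label{flat}
\Delta w_{N-i}-\Delta w_N\to0\quad(i\ge0),\qquad m\|\Delta x_N\|^2+m'\|\Delta y_N\|^2\to1 .
\end{equation}

\emph{Step 2: freezing the trajectory.} From now on, replace $(w_n,p_n,q_n)$ by its value at $M$ for $n<M$, and by its value at $N$ for $n>N$. Define $u_n,v_n$ by \eqref{delay} from the new sequence. Sums over $n$ now run over $\mathbb Z$. The sequence $\xi=\Delta x$ is supported in $(M,N]$ and satisfies $\|\xi_n\|\le1$. Put
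\[
\varrho_n=\xi_n-(A\xi)_n+\Delta p_n+\Delta u_n,\qquad F^x(k)=\sum_n\ip{\varrho_n}{\xi_{n+k}} .
\]
For $n\le M$ we have $\varrho_n=0$. For $M<n\le N$, the corresponding expression for the original trajectory vanishes. Freezing deletes the increments of index at most $M$, and changes at most $D$ terms $\Delta u_n$, each by $O(\varepsilon)$. Thus $\sum_{M<n\le N}\|\varrho_n\|\le C(\sqrt{U_M}+\varepsilon)\to0$. For $i\ge1$, \eqref{flat} gives $\varrho_{N+i}=-t_{i-1}(A)\xi_N+o(1)$. Consequently,
\begin{equation}\label{F}
F^x(k)=-\|\Delta x_N\|^2\sum_{0\le i<-k}t_i(A)+o(1),
\end{equation}
where the sum is empty for $k\ge0$ and lies in $[1,m]$ for $k<0$.

\emph{Step 3: a bound that is uniform in the lag.} For $k\in\mathbb Z$ define the finite sums
\begin{align*}
\cG^x(k)&=\sum_n\bigl[g(x_{n+k})-g(x_n)-\ip{p_n}{x_{n+k}-x_n}\bigr],\\
\cB^x(k)&=\sum_n\bigl[\Phi(x_{n+k},y_{n-d})-\Phi(x_{n-1},y_{n-d})-\ip{u_n}{x_{n+k}-x_{n-1}}\bigr],\\
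R(k)&=\sum_n\bigl[\Phi(x_{n+k},y_n)-\Phi(x_{n+k-1},y_n)-\Phi(x_{n+k},y_{n-1})+\Phi(x_{n+k-1},y_{n-1})\bigr].
\end{align*}
Every summand of $\cG^x$ and $\cB^x$ is nonnegative. Write $\partial^2f(k)=f(k+1)-2f(k)+f(k-1)$ for a sequence $f$. A shift of the summation index shows that the second difference of $\Phi(x_{n+k},y_n)$, taken in the index of either argument, has sum $-R(k)$ over $n$.

Let $\Lambda^x$ be the measure associated with $\xi$ in \eqref{pars}, and put
\[
h^x(k,\omega)=\frac{\cos k\omega-\sum_jA_j\cos(k+j)\omega}{\sigma(\omega)},\qquad \rho^x(k)=\int h^x(k,\omega)\,d\Lambda^x .
\]
The function $h^x(k,\cdot)$ is smooth and even, and
\begin{equation}\label{h}
h^x(k,0)=m\bigl(k+\ell(A)\bigr),\qquad h^x(k+K,\omega)+h^x(k-K,\omega)=2\cos(K\omega)\,h^x(k,\omega).
\end{equation}
By \eqref{pars}, $\partial^2\rho^x(k)=-\sum_n\ip{\xi_n-(A\xi)_n}{\xi_{n+k}}$. Summation by parts gives $\partial^2(\cG^x+\cB^x)(k)=-R(k+d)+\sum_n\ip{\Delta p_n+\Delta u_n}{\xi_{n+k}}$. Therefore
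\begin{equation}\label{star}
\begin{aligned}
\partial^2(\cG^x+\cB^x-\rho^x)(k)&=F^x(k)-R(k+d),\\
\partial^2(\cG^y+\cB^y-\rho^y)(k)&=F^y(k)+R(-k-d').
\end{aligned}
\end{equation}
The terms in $R$ cancel when the second identity is taken at $-k-D$. Accordingly, put
\begin{gather*}
\cS(k)=(\cG^x+\cB^x)(k)+(\cG^y+\cB^y)(-k-D),\\
\rho(k)=\rho^x(k)+\rho^y(-k-D),\qquad F(k)=F^x(k)+F^y(-k-D).
\end{gather*}
Then $\partial^2(\cS-\rho)=F$. Extend all functions of $k$ to real arguments by linear interpolation. This preserves the last identity and \eqref{h}.

Because $\kappa>0$, we can fix a noninteger $k_0$ with $-\ell(A)<k_0<\ell(A')-D$. By \eqref{h}, the functions $h^x(k_0,\cdot)$ and $h^y(-k_0-D,\cdot)$ are positive at zero. Hence both are at least $c-C\sigma$. Set
\[
\Lambda=\Lambda^x+\Lambda^y,\qquad T=\int\sigma\,d\Lambda=\sum_n\|\Delta^2w_n\|^2,\qquad \Theta=1+\cS(k_0)+T .
\]
For every integer $K\ge1$, \eqref{h} gives
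\[
2\rho(k_0)-\rho(k_0+K)-\rho(k_0-K)\ge c\int\sigma(K\omega)\,d\Lambda-CT .
\]
By \eqref{F}, $F(k)\le o(1)$ for every $k$. Moreover, $F(k)\le-\|\Delta x_N\|^2+o(1)$ for $k\le-1$, and $F(k)\le-\|\Delta y_N\|^2+o(1)$ for $k\ge0$. With \eqref{flat}, this gives
\[
\sum_{|j|<K}(K-|j|)F(k_0+j)\le C-cK^2+o(1).
\]
Now sum $\partial^2(\cS-\rho)=F$ at the points $k_0+j$ with weights $K-|j|$. We obtain
\begin{equation}\label{key}
\cS(k_0+K)+\cS(k_0-K)+c\int\sigma(K\omega)\,d\Lambda+cK^2\le C\Theta+o(1).
\end{equation}
Since $K$ is arbitrary, $\Theta\to\infty$. Since $k_0$ is not an integer, \eqref{key} and $\cS(k_0)\le\Theta$ also control $\cS$ at every integer. Thus
\begin{equation}\label{unif}
\limsup\frac{(\cG^x+\cB^x+\cG^y+\cB^y)(k)}{\Theta}\le C\quad(k\in\mathbb Z),\qquad
\limsup\frac1\Theta\int\sigma(K\omega)\,d\Lambda\le C .
\end{equation}
We shall reach a contradiction by showing that $\cS(k_0)+T=o(\Theta)$.

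\emph{Step 4: the terms involving $\Phi$ are negligible.} Apply Lemma~\ref{l:breg} to each summand of $\cB^x(k)$, with $x^\circ=x_{n-1}$, $x=x_{n+k}$ and $x'=x_{n-1+l(k+1)}$. The difference $x-\hat x$ vanishes on sequences that are affine in $n$. It is therefore a fixed finite combination of second differences, and
\[
\cB^x(k)\le\frac{2}{l-1}\,\cB^x\bigl(l(k+1)-1\bigr)+C_{k,l}\,\varepsilon T .
\]
Divide by $\Theta$, use \eqref{unif}, and then let $l\to\infty$. This shows that $\cB^x(k)=o(\Theta)$, and likewise $\cB^y(k)=o(\Theta)$, for every $k$.

Next we show that $\partial^2R(k)=o(\Theta)$. For a given $n$, put
\[
x^0=x_{n+k},\quad x^1=\tfrac12(x_{n+k-1}+x_{n+k+1}),\quad y^0=y_n,\quad y^1=\tfrac12(y_{n-1}+y_{n+1}).
\]
For $i,j\in\{0,1\}$, let $\bar\Phi_{ij}$ be the mean of $\Phi$ over the pairs of iterates that make up $x^i$ and $y^j$. Then
\[
\partial^2R(k)=-4\sum_n(\bar\Phi_{11}-\bar\Phi_{10}-\bar\Phi_{01}+\bar\Phi_{00}).
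\]
By concavity, $\Phi(x^i,y^j)$ is at least the mean of $\Phi(x^i,y_s)$ over the iterates $y_s$ that make up $y^j$. Bound each $\Phi(\cdot,y_s)$ from below by its linearization at $x_{s+d-1}$. This shows that $\bar\Phi_{ij}-\Phi(x^i,y^j)$ is at most a mean of summands of $\cB^x$, at lags that do not depend on $n$. Exchanging the roles of the variables bounds the opposite difference by summands of $\cB^y$. Replacing each $\bar\Phi_{ij}$ by $\Phi(x^i,y^j)$ thus changes the sum by $o(\Theta)$. By \eqref{rect}, the resulting expression has absolute value at most $\varepsilon T$. This proves the claim.

Since $F^x(k)=O(1)=o(\Theta)$, applying $\partial^2$ to \eqref{star} now gives
\begin{equation}\label{four}
\partial^2\partial^2(\cG^x-\rho^x)(k)=o(\Theta)\qquad(k\in\mathbb Z).
\end{equation}

\emph{Step 5: the remaining terms are negligible.} For integers $k,K\ge1$, consider
\[
\Pi(\omega)=\sum_j\Pi_je^{ij\omega}=\sigma(k\omega)\Bigl(1-\frac{\sigma(K\omega)}{K^2\sigma(\omega)}\Bigr).
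\]
Since $\sigma(K\omega)/\sigma(\omega)=|\sum_{j=0}^{K-1}e^{ij\omega}|^2$, this is a nonnegative even trigonometric polynomial divisible by $\sigma^2$. Hence \eqref{four} gives $\sum_j\Pi_j(\cG^x-\rho^x)(j)=o(\Theta)$. By \eqref{h} and Lemma~\ref{l:aper},
\[
\sum_j\Pi_j\rho^x(j)=\int\Pi(\omega)h^x(0,\omega)\,d\Lambda^x\ge c\int\Pi\,d\Lambda^x .
\]
The coefficients of $\Pi(\omega)-\sigma(k\omega)$ have absolute sum at most $4k^2/K^2$, and $\cG^x(0)=0$. With \eqref{unif}, we conclude that
\[
\limsup\frac1\Theta\Bigl(\cG^x(k)+\cG^x(-k)+c\int\Pi\,d\Lambda^x\Bigr)\le\frac{Ck^2}{K^2}.
\]
The same holds for $y$. Letting $K\to\infty$ shows that $\cG^x$ and $\cG^y$ are $o(\Theta)$ at every lag. With Step 4, this gives $\cS(k_0)=o(\Theta)$.

Finally, for $k=1$ we have $T=\int\Pi\,d\Lambda+K^{-2}\int\sigma(K\omega)\,d\Lambda$. The last display and \eqref{unif} give $\limsup T/\Theta\le C/K^2$ for every $K$, so $T=o(\Theta)$. Thus $\Theta=1+o(\Theta)$, which contradicts $\Theta\to\infty$.
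\end{proof}

\subsection{Convergence Rate of the Last Iterate}
\begin{thm}[Last-iterate rate]\label{thm:last}
For an admissible scheme \eqref{delay}, the constants in Theorem~\ref{thm:const} can be chosen so that, in addition,
\[
\res(w_N)\le\frac{Cr}{\tau\sqrt N}\quad\text{for all }N\ge1,\qquad\text{and}\qquad \sqrt N\,\res(w_N)\to0 .
\]
\end{thm}
\begin{proof}
Normalize $\tau=1$ and decrease $c$ so that Lemma~\ref{l:vel} applies. By \eqref{main}, $\sum_{M\ge1}U_M\le Cr^2$. Summing the bound of Lemma~\ref{l:vel} over $N/2\le M\le N$ gives
\[
N\|\Delta w_N\|^2\le C\sum_{M\ge N/2}U_M .
\]
The right side is at most $Cr^2$ and tends to zero. Insert this in \eqref{resb} and use $N/(N-j)\le1+j$ for $0\le j<N$. The first claim follows directly, and the second by dominated convergence.
\end{proof}

Since $\cL(x_N,y)-\cL(x,y_N)\le\res(w_N)\|w_N-w\|$, the restricted gap of the last iterate is also at most $o(1/\sqrt N)$ on every bounded set.

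\section{Sharpness of the Conditions}\label{s5}
\begin{thm}[Necessity]\label{thm:sharp}
Let $\mathbb X=\mathbb Y=\mathbb R$ and $g=f^*=0$. The following hold for all sufficiently small $\tau>0$.
\begin{enumerate}
\item[(i)] If $\kappa<0$, the iterates of \eqref{scheme} for $\Phi=xy$ and $w_0=(0,1)$ are unbounded.
\item[(ii)] If $\kappa=0$, these iterates satisfy $\sum_n\|\Delta w_n\|^2\ge c/\tau$.
\item[(iii)] If $A$ or $A'$ is not aperiodic, the iterates of \eqref{delay} for $\Phi=(x^2-y^2)/2$ and $w_0=(1,1)$ are unbounded.
\end{enumerate}
\end{thm}
\begin{proof}
For a filter $H$ write $H(s)=\sum_jH_js^j$. This function is holomorphic near the closed unit disc. Put $\xi(s)=\sum_{n\ge1}\Delta x_ns^n$ and $\zeta(s)=\sum_{n\ge1}\Delta y_ns^n$.

In (i) and (ii), taking differences in \eqref{scheme} gives the power series identities $(1-A)\xi+\tau GQ\zeta=-\tau s$ and $(1-A')\zeta=\tau G'P'\xi$. Hence
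\begin{equation}\label{char}
\chi(s)\xi(s)=-\tau s\,(1-A'(s)),\qquad \chi=(1-A)(1-A')+\tau^2GQG'P' .
\end{equation}
For $s=e^{-t}$ we have $1-A(s)=mt(1-\ell(A)t+O(t^2))$, similarly for $A'$, and $GQG'P'=1-Dt+O(t^2)$. Near $s=1$, the equation $\chi=0$ therefore reads $mm't^2(1-\kappa t+O(t^2))=-\tau^2$. Taking square roots and using the inverse function theorem, we find a root $s_\tau=e^{-t_\tau}$ with
\[
t_\tau=\frac{i\tau}{\sqrt{mm'}}-\frac{\kappa\tau^2}{2mm'}+O(\tau^3).
\]

(i) Here $|s_\tau|<1$, and the right side of \eqref{char} is nonzero at $s_\tau$. So $\xi$ does not converge on the whole open unit disc, and $(\Delta x_n)$ is unbounded.

(ii) We may assume that the sum is finite. Now $|s_\tau|=1+O(\tau^3)$, so $s=(1-\tau^3)s_\tau/|s_\tau|$ satisfies $|s-s_\tau|=O(\tau^3)$. The derivative of $\chi$ is $O(\tau)$ within distance $O(\tau)$ of $1$. Hence $|\chi(s)|=O(\tau^4)$. The right side of \eqref{char} has modulus at least $c\tau^2$, so $|\xi(s)|\ge c\tau^{-2}$. By the Cauchy--Schwarz inequality,
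\[
\sum_n|\Delta x_n|^2\ge(1-|s|^2)|\xi(s)|^2\ge c/\tau .
\]

(iii) The two variables decouple, so we may assume that $A$ is not aperiodic. Then $(1-A(s)+\tau s)\xi(s)=-\tau s$. There is a root of unity $s_0$ with $\operatorname{Re}s_0<0$ such that $s_0^j=1$ whenever $A_j>0$. At $s_0$, the function $A$ has value $1$ and derivative $m/s_0$. By the implicit function theorem, $1-A(s)+\tau s$ has a root $s_0(1+\tau s_0/m+O(\tau^2))$. This root is nonzero and lies in the open unit disc, and we conclude as in (i).
\end{proof}

For aperiodic rules, the conclusions of Theorem~\ref{thm:const} therefore hold if and only if $\kappa>0$.

For the alternating scheme, $(d,d')=(1,0)$, the characterization extends to convergence itself. In this case $\kappa\le0$ only when both rules are trivial. For $\Phi=xy$, the iteration then preserves $x^2+y^2-\tau xy$, as observed in \cite{BGP}, so it cannot converge to the saddle point from $(0,1)$. Hence the alternating scheme converges on every problem, for all sufficiently small constant steps, if and only if both rules are aperiodic and at least one is nontrivial. This is exactly the hypothesis of Theorem~\ref{thm:ls}.

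\section{Conclusion}\label{s6}
With a safeguard that acts finitely often, the convergence and ergodic rate of NPDAL-n extend to all aperiodic averaging rules that are not both trivial. For constant steps, a comparison of memory with delay governs a larger class of primal-dual schemes. For the admissible schemes \eqref{delay}, the last iterate also has residual $o(1/\sqrt N)$.

Our step-size constants are independent of the problem and its dimension, but we have not computed or optimized them. The last-iterate rate is proved only for small constant steps. Whether it holds with linesearch, or for all admissible schemes with extrapolation, is left open.

\end{document}
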